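\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsR}{\epsilon_R}

\title{The optimal number of constraint solves\\ for implicitly constrained least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a least-squares problem is constrained by a discretized partial differential equation, most of the computing effort goes into solving that equation and its linearization. Onwunta and Royer proved that $\cO(\epsg^{-2}\log\epsR^{-1})$ such solves yield a residual below $\epsR$ or a scaled gradient below $\epsg$. With Lipschitz continuous first derivatives, the exponent $2$ cannot be lowered by a method that only sees the reduced problem.

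In this paper, we show that $\cO(\epsg^{-5/3}+\log\log\epsR^{-1})$ solves of the same kind suffice when the unreduced residual and constraint have Lipschitz continuous Jacobians and the linearized constraint is uniformly stable. Our method evaluates these two functions between solves, and learns the Lagrange multiplier from its rejected steps. We prove a matching lower bound for deterministic methods. More generally, if a transposed solve can be bought for the price of $q$ forward solves, the optimal cost is of order $\min\{\epsg^{-5/3},q^{1/4}\epsg^{-3/2}\}+\log\log\epsR^{-1}$, uniformly in $q$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fitting a physical model to data, or steering it towards a target, leads to a least-squares problem in which a state and a control are coupled by a partial differential equation (PDE)~\cite{HPUU}. It is common to eliminate the state and to optimize over the control alone. The resulting reduced problem is unconstrained, but each value of its residual requires a PDE solve, and each Jacobian requires a linearized solve. By contrast, substituting a given state and control into the equation is usually inexpensive. The number of solves is therefore a natural measure of cost.

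Onwunta and Royer~\cite{OR} bounded this number for a regularization method of Levenberg--Marquardt type. Using the stopping rule of Cartis, Gould and Toint~\cite{CGT}, they showed that $\cO(\epsg^{-2}\log\epsR^{-1})$ solves bring the residual below $\epsR$ or the scaled gradient below $\epsg$. Other analyses of Gauss--Newton methods sharpen the constants~\cite{MOT} or the dependence on $\epsR$. In particular, for a Lipschitz Jacobian and a scaled gradient that exceeds $\epsg$ on the whole level set, Yudin and Gasnikov~\cite{YG} obtain $\cO(\epsg^{-2}+\log\log\epsR^{-1})$ linearizations, extending a result of Nesterov~\cite{N07}. The exponent $2$ is optimal for methods that treat the reduced residual as a black box~\cite{CDHS,YG}. Smaller exponents are known under Lipschitz continuity of second or third derivatives, whether higher derivatives are evaluated~\cite{CGT,GRS} or not~\cite{Guilty,Zhou}.

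A reduced residual is not a black box, however, and surrogate-based methods~\cite{ADLT} take advantage of this. Adding to the objective the constraint residual, weighted by the Lagrange multiplier, is a classical way to compensate for an inexact state~\cite{BR,PG}. Keil et al.~\cite{Keil} use such a Lagrangian as a trust-region model and prove convergence of the resulting method. The multiplier solves a transposed linear system, which for an evolution equation means an integration backwards in time. It is not among the quantities computed by the algorithm of~\cite{OR}, which relies on state solves and forward sensitivities.

In this paper, we lower the bound of~\cite{OR} to $\cO(\epsg^{-5/3}+\log\log\epsR^{-1})$, using the same two kinds of solves and first derivatives only. Our Lagrangian model is built with a guess of the multiplier, and we show that every rejected step improves the guess by a definite amount. We then prove that both terms of the bound are optimal. The analysis also covers methods with access to transposed solves, and gives the optimal cost for every price of such a solve. Our regularity assumption concerns the unreduced functions and does not follow from the assumptions of~\cite{OR}, but it holds for twice continuously differentiable problems with a bounded level set. The gain is in the number of solves. The number of solve-free evaluations remains of order $\epsg^{-2}$ up to a logarithm, which is unavoidable.

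Section~\ref{sec:setup} introduces the problem, the units of cost and the algorithm. The upper bounds are derived in Section~\ref{sec:wcc}. Section~\ref{sec:lower} constructs two problems that show their optimality, and Section~\ref{sec:conc} concludes.

\section{Solving least-squares problems with implicit constraints}
\label{sec:setup}

Given $R:\R^{n_y}\times\R^n\to\R^{n_R}$ and $c:\R^{n_y}\times\R^n\to\R^{n_y}$, we consider
\begin{equation}
\label{eq:pb}
\min_{y,u}\ J(y,u):=\tfrac12\|R(y,u)\|^2\quad\mbox{subject to}\quad c(y,u)=0 .
\end{equation}
All norms are Euclidean or spectral. We write $z=(y,u)$, and $R'=[R_y\ R_u]$, $c'=[c_y\ c_u]$ for the Jacobians. The following assumption is in force throughout.

\begin{assumption}
\label{as:impl}
The functions $R$ and $c$ are continuously differentiable. For each $u\in\R^n$, the equation $c(y,u)=0$ has exactly one solution $y(u)$, and $c_y$ is invertible at $z(u):=(y(u),u)$.
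\end{assumption}

Let $\hat R(u)=R(z(u))$ and $\hat J(u)=J(z(u))$. Given $\epsg,\epsR\in(0,1)$, we seek, as in~\cite{CGT,OR}, a control such that
\begin{equation}
\label{eq:stop}
\|\hat R(u)\|\le\epsR\quad\mbox{or}\quad\|\nabla\hat J(u)\|\le\epsg\|\hat R(u)\| .
\end{equation}

\subsection{Derivative formulas and their cost}
\label{subsec:cost}

By the implicit function theorem, $y(\cdot)$ is continuously differentiable. Its Jacobian $\zeta(u)$ solves the sensitivity equation
\begin{equation}
\label{eq:sens}
c_y(z(u))\,\zeta(u)=-c_u(z(u)).
\end{equation}
Thus the Jacobian $Z(u)=\left[\begin{smallmatrix}\zeta(u)\\ I\end{smallmatrix}\right]$ of $z(\cdot)$ satisfies $c'(z(u))Z(u)=0$. The Jacobian of $\hat R$ is $\hat G(u)=R'(z(u))Z(u)$, and $\nabla\hat J=\hat G^\T\hat R$. The Lagrange multiplier $\lambda(u)$ is defined by
\begin{equation}
\label{eq:adj}
c_y(z(u))^\T\lambda(u)=-\nabla_yJ(z(u)).
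\end{equation}

We distinguish three operations.
\begin{itemize}
\item An \emph{evaluation} at an arbitrary pair $(y,u)$ returns $R$, $R'$, $c$, $c_u$, and the products of $c_y$ and $c_y^\T$ with given vectors.
\item A \emph{forward solve} returns either a state $y(u)$, or the solution of a linear system with matrix $c_y$ and given right-hand sides, such as~\eqref{eq:sens}.
\item A \emph{transposed solve} returns the solution of a linear system with matrix $c_y^\T$ and given right-hand sides, such as~\eqref{eq:adj}.
\end{itemize}
The two quantities bounded in~\cite[Theorem 3.1 and Corollary 3.1]{OR} are the number of state solves and the number of solves of~\eqref{eq:sens}. The latter are called adjoint solves there, but both are forward solves in our terminology.

Fix a price $q\in\{1,2,\dots\}\cup\{\infty\}$. A run with $N_f$ forward solves and $N_t$ transposed solves has \emph{cost} $N_f+qN_t$, where $\infty\cdot0=0$. The case $q=\infty$ corresponds to the operations of~\cite{OR} and is our main interest.

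With $\cL(z,\mu)=J(z)+\mu^\T c(z)$, our model of $\hat J(u+s)$ is
\begin{equation}
\label{eq:model}
m(s;u,\mu):=\cL\big(z(u)+Z(u)s,\ \mu\big).
\end{equation}
Once $y(u)$ and $\zeta(u)$ are known, its gradient with respect to $s$ requires one evaluation and no solve. The model is affine in $\mu$, and $m(0;u,\mu)=\hat J(u)$ for every $\mu$.

\subsection{Algorithmic framework}
\label{subsec:algo}

Trial steps are computed by Algorithm~\ref{alg:inner}. It takes normalized gradient steps on the model until their total length is $\Delta$, unless it meets a small model gradient first.

\begin{algorithm}[ht!]
\caption{Solve-free step computation}
\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE Model $m_k$; positive numbers $\omega,\alpha,\Delta$.
\STATE Set $s\gets0$ and $N\gets\lceil1/\alpha\rceil$.
\FOR{$i=1,\dots,N$}
\STATE If $\|\nabla m_k(s)\|\le\omega$, return $s$ as a \emph{stalled} step.
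\STATE Set $s\gets s-\frac{\Delta}{N}\,\nabla m_k(s)/\|\nabla m_k(s)\|$.
\ENDFOR
\STATE Return $s$ as a \emph{full} step.
\end{algorithmic}
\end{algorithm}

The main method is Algorithm~\ref{alg:main}. There, to \emph{visit} $u$ means to compute $y(u)$, $\zeta(u)$, $\hat R(u)$ and $\hat G(u)$, and to terminate with output $u$ if~\eqref{eq:stop} holds. Each iteration makes one visit, hence two forward solves.

\begin{algorithm}[ht!]
\caption{Multiplier-learning method for constrained least squares}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $u_0\in\R^n$; tolerances $\epsg,\epsR\in(0,1)$; price $q$; parameter $\kappa\ge1$.
\STATE Set $p=\min\{q,\lceil\epsg^{-2/3}\rceil\}$, $\underline r=(\epsg/(2\kappa))^3$ and $k=0$. Visit $u_0$.
\WHILE{$\|\hat R(u_k)\|>\underline r$}
\STATE Start a \emph{cycle}: set $r=\|\hat R(u_k)\|$, $\ \omega=\epsg r/4$, $\ \alpha=p^{1/4}\sqrt{\epsg r}$, $\ \Delta=\omega/(\kappa\alpha)$.
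\STATE Reset $\mu_k=0$ if $p\ge\epsg^{-2/3}$. Otherwise, compute $\mu_k=\lambda(u_k)$ from~\eqref{eq:adj}.
\REPEAT
\STATE Compute $s_k$ by Algorithm~\ref{alg:inner} with $m_k=m(\cdot\,;u_k,\mu_k)$. Visit $u_k+s_k$.
\IF{$\hat J(u_k)-\hat J(u_k+s_k)\ge\omega\Delta/4$ or $\|\hat R(u_k+s_k)\|\le r/2$}
\STATE (\emph{Successful iteration.}) Set $u_{k+1}=u_k+s_k$ and $\mu_{k+1}=\mu_k$.
\ELSE
\STATE (\emph{Unsuccessful iteration.}) With $\tilde z_k=z(u_k)+Z(u_k)s_k$, let
\[
w_k=\begin{cases}c(\tilde z_k)&\mbox{if $s_k$ is full,}\\
c'(\tilde z_k)Z(u_k)\nabla\hat J(u_k+s_k)&\mbox{if $s_k$ is stalled.}\end{cases}
\]
Set $u_{k+1}=u_k$ and $\mu_{k+1}=\mu_k+\alpha w_k/\|w_k\|$.
\ENDIF
\STATE Set $k\gets k+1$.
\UNTIL{the cycle contains $p$ successful iterations or $\|\hat R(u_k)\|\le r/2$}
\ENDWHILE
\LOOP
\STATE (\emph{Final phase.}) With $R_k=\hat R(u_k)$ and $G_k=\hat G(u_k)$, let
$s_k=-(G_k^\T G_k+\|R_k\|^{2/3}I)^{-1}G_k^\T R_k$.
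\STATE Visit $u_{k+1}=u_k+s_k$ and set $k\gets k+1$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

An unsuccessful iteration does not reduce $\Delta$. It attributes the failure to $\mu_k$ and corrects that vector instead. The correction is a step of the relaxation method for linear inequalities~\cite{MS}, and we analyze it with the usual potential argument for a moving target~\cite{Zink}. Rejected steps were used to learn a Hessian approximation in~\cite{JJM}, and the periodic resets resemble the lazy updates of~\cite{DCJ}. When $q=\infty$, every reset is to zero and no transposed solve occurs. The final phase consists of Levenberg--Marquardt steps.

\section{Complexity analysis}
\label{sec:wcc}

Section~\ref{subsec:iter} bounds the number of iterations, and hence of solves, when $\kappa$ is large enough. Section~\ref{subsec:eval} counts the evaluations and removes the need to choose $\kappa$.

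\subsection{Iteration complexity}
\label{subsec:iter}

Our regularity requirement is local to the level set $\cD_0=\{u:\hat J(u)\le\hat J(u_0)\}$.

\begin{assumption}
\label{as:reg}
There is $M\ge1$ such that, for every $u\in\cD_0$:
\begin{enumerate}[(i)]
\item $\|c_y(z(u))^{-1}\|\le M$ and $\|\zeta(u)\|\le M$;
\item on the closed unit ball centered at $z(u)$, one has $\|R\|\le M$ and $\|R'\|\le M$, and both $R'$ and $c'$ are $M$-Lipschitz continuous.
\end{enumerate}
\end{assumption}

By compactness, Assumption~\ref{as:reg} holds if $R$ and $c$ are twice continuously differentiable and $\cD_0$ is bounded. It places no bound on $\|c_y\|$, which is large for a discretized differential operator. In the lemmas of this section, Assumption~\ref{as:reg} holds and
\begin{equation}
\label{eq:kappa}
\kappa\ge240M^9 .
\end{equation}

The first lemma quantifies the classical fact that the exact multiplier gains one order of accuracy~\cite{BR,PG}.

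\begin{lemma}
\label{le:local}
Let $u\in\cD_0$, $\|s\|\le1/(8M^3)$ and $m^*=m(\cdot\,;u,\lambda(u))$. Then
\begin{align}
\|\lambda(u)\|&\le M^2\|\hat R(u)\|\le M^3, &\|\lambda(u+s)-\lambda(u)\|&\le\kappa\|s\|,\label{eq:lam}\\
\|\nabla\hat J(u+s)-\nabla m^*(s)\|&\le\kappa\|s\|^2, &|\hat J(u+s)-m^*(s)|&\le\tfrac{\kappa}{3}\|s\|^3,\label{eq:acc}\\
\|\hat G(u+s)\|&\le4M^2, &\|\hat G(u+s)-\hat G(u)\|&\le24M^5\|s\|.\label{eq:G}
\end{align}
\end{lemma}

\begin{proof}
Write $z,\zeta,Z,\lambda$ for the quantities at $u$, and note that $\|Z\|\le2M$. Suppose that $\|z(v)-z\|\le1/(2M^2)$. Then $\|c_y(z(v))-c_y(z)\|\le1/(2M)$, so $\|c_y(z(v))^{-1}\|\le2M$. From $c'(z(v))Z(v)=c'(z)Z=0$ we get
\[
c_y(z(v))(\zeta(v)-\zeta)=-\big(c'(z(v))-c'(z)\big)Z .
\]
Hence $\|\zeta(v)-\zeta\|\le4M^3\|z(v)-z\|\le2M$ and $\|Z(v)\|<4M$. Since $4M\|s\|\le1/(2M^2)$, the curve $z(u+ts)$, $t\in[0,1]$, cannot leave the ball of radius $1/(2M^2)$ around $z$. Using the subscript $+$ for quantities at $u+s$, we obtain
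\[
\|z_+-z\|\le4M\|s\|,\qquad\|\zeta_+-\zeta\|\le16M^4\|s\|,\qquad\|z_+-z-Zs\|\le8M^4\|s\|^2,
\]
where the third bound follows by integrating the second. The bounds~\eqref{eq:G} now follow from $\hat G(u+s)=R'(z_+)Z_+$ and
\[
\hat G(u+s)-\hat G(u)=(R'(z_+)-R'(z))Z+R'(z_+)(Z_+-Z).
\]

The bound on $\|\lambda\|$ comes from~\eqref{eq:adj}. On the unit ball around $z$, the gradient $\nabla\cL(\cdot,\mu)$ is Lipschitz continuous with constant $2M^2+M\|\mu\|$, which is at most $3M^4$ for $\mu=\lambda$. Since $\nabla_y\cL(z,\lambda)=0$, we have $\|\nabla_y\cL(z_+,\lambda)\|\le12M^5\|s\|$. The identity $c_y(z_+)^\T(\lambda_+-\lambda)=-\nabla_y\cL(z_+,\lambda)$ then gives $\|\lambda_+-\lambda\|\le24M^6\|s\|$, which proves~\eqref{eq:lam}.

Finally, $\hat J(v)=\cL(z(v),\lambda)$ for all $v$, so that
\[
\nabla\hat J(u+s)-\nabla m^*(s)=Z^\T\big[\nabla\cL(z_+,\lambda)-\nabla\cL(z+Zs,\lambda)\big]+(\zeta_+-\zeta)^\T\nabla_y\cL(z_+,\lambda).
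\]
The two terms have norms at most $48M^9\|s\|^2$ and $192M^9\|s\|^2$. This is the first part of~\eqref{eq:acc}, and the second follows by integration.
\end{proof}

During the cycles, $\hat J(u_k)$ does not increase, so $u_k\in\cD_0$ and $r\le M$. We also have $p\le2\epsg^{-2/3}$. The parameters of a cycle therefore satisfy
\begin{equation}
\label{eq:param}
\kappa\Delta=\frac{\sqrt{\epsg r}}{4p^{1/4}}=\frac{\alpha}{4\sqrt p},\qquad
\Delta\le\frac1{8M^3},\qquad\kappa\Delta^2\le\frac\omega4,\qquad p\kappa\Delta\le M .
\end{equation}
Since $\|s_k\|\le\Delta$, Lemma~\ref{le:local} applies to every trial step. We next show that an unsuccessful iteration reduces the multiplier error $e_k:=\lambda(u_k)-\mu_k$.

\begin{lemma}
\label{le:learn}
If iteration $k$ is unsuccessful and $\|\mu_k\|\le3M^3$, then $w_k\ne0$ and
\[
\|e_{k+1}\|^2\le\|e_k\|^2-\alpha^2 .
\]
\end{lemma}

\begin{proof}
Let $m^*=m(\cdot\,;u_k,\lambda(u_k))$. Since $c(z(u_k))=0$, $c'(z(u_k))Z(u_k)=0$ and $\|Z(u_k)\|\le2M$, we have
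\begin{equation}
\label{eq:csmall}
\|c(\tilde z_k)\|\le2M^3\Delta^2,\qquad\|c'(\tilde z_k)Z(u_k)\|\le4M^3\Delta .
\end{equation}

Suppose first that $s_k$ is full. For $\|s\|\le\Delta$, the gradient $\nabla m_k$ is Lipschitz continuous with constant $4M^2(2M^2+3M^4)\le\kappa$. Each step of Algorithm~\ref{alg:inner} has length $\Delta/N\le\omega/\kappa$ and starts where $\|\nabla m_k\|>\omega$. It thus decreases $m_k$ by at least $\omega\Delta/(2N)$, and $m_k(s_k)\le\hat J(u_k)-\omega\Delta/2$. As the iteration is unsuccessful, $\hat J(u_k+s_k)-m_k(s_k)>\omega\Delta/4$. By~\eqref{eq:acc} and~\eqref{eq:param},
\[
w_k^\T e_k=m^*(s_k)-m_k(s_k)>\frac{\omega\Delta}4-\frac{\kappa\Delta^3}3\ge\frac{\omega\Delta}6 .
\]

Suppose next that $s_k$ is stalled, and let $g=\nabla\hat J(u_k+s_k)$. The trial point violates~\eqref{eq:stop} and its residual exceeds $r/2$, so $\|g\|>2\omega$. Using~\eqref{eq:acc} and~\eqref{eq:param} again,
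\[
w_k^\T e_k=g^\T\big(\nabla m^*(s_k)-\nabla m_k(s_k)\big)\ge\|g\|\big(\|g\|-\kappa\Delta^2-\omega\big)>\tfrac34\omega\|g\| .
\]

In both cases $w_k\neq0$, and~\eqref{eq:csmall} gives $w_k^\T e_k/\|w_k\|\ge\omega/(12M^3\Delta)\ge\alpha$. The claim follows by expanding the squared norm of $e_{k+1}=e_k-\alpha w_k/\|w_k\|$.
\end{proof}

Successful iterations move the multiplier, but slowly enough for the corrections to keep up.

\begin{lemma}
\label{le:cycle}
All iterations of a cycle are well defined. A cycle with $S$ successful iterations has at most
\begin{equation}
\label{eq:cyclelen}
\min\left\{\kappa p,\ 1+2S+2M^4r^2/\alpha^2\right\}
\end{equation}
iterations.
\end{lemma}

\begin{proof}
Let $\bar e$ be the norm of the multiplier error just after the reset, so that $\bar e\le M^2r\le M^3$. Let $S_k\le p$ and $U_k$ count the successful and unsuccessful iterations of the cycle before index $k$. We prove by induction that, until the next reset,
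\begin{equation}
\label{eq:potential}
\sqrt{\|e_k\|^2+\alpha^2U_k}\ \le\ \bar e+S_k\kappa\Delta .
\end{equation}
This is an equality at the start of the cycle. If it holds at index $k$, then~\eqref{eq:lam} and~\eqref{eq:param} give $\|\mu_k\|\le M^3+\bar e+p\kappa\Delta\le3M^3$. By Lemma~\ref{le:learn}, an unsuccessful iteration is then well defined and does not increase the left-hand side. A successful iteration increases $\|e_k\|$, and thus the left-hand side, by at most $\kappa\Delta$, according to~\eqref{eq:lam}. This proves~\eqref{eq:potential}.

Together with~\eqref{eq:param}, this yields
\[
U_k\le\left(\frac{\bar e}\alpha+\frac{S}{4\sqrt p}\right)^2\le\frac{2\bar e^2}{\alpha^2}+\frac S8 .
\]
Allowing for one iteration at which the algorithm terminates, the cycle has at most $1+2S+2\bar e^2/\alpha^2$ iterations. This gives the second bound in~\eqref{eq:cyclelen}. If $\bar e\ne0$, then $p\ge\epsg^{-2/3}$, and so $\bar e^2/\alpha^2\le M^5/(\epsg\sqrt p)\le M^5p$. The number of iterations is therefore at most $5M^5p\le\kappa p$.
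\end{proof}

Let $r_+$ be the residual norm at the end of a cycle. We call the cycle \emph{long} if it ends without termination and $r_+>r/2$, and \emph{short} otherwise. We also set
\[
\Lambda:=\log_2\big(2\kappa/\max\{\epsR,\underline r\}\big).
\]

\begin{lemma}
\label{le:ncycles}
There are at most $\Lambda$ short cycles, and at most $\kappa^2p^{-3/4}\epsg^{-3/2}$ cycles in total.
\end{lemma}

\begin{proof}
The $j$th short cycle starts with $\max\{\epsR,\underline r\}<r\le2^{1-j}M$, whence $j\le\Lambda$. Since $p^{3/4}\le2\epsg^{-1/2}$,
\[
\Lambda\le4\log_2(2\kappa/\epsg)\le8\kappa/\epsg\le16\kappa p^{-3/4}\epsg^{-3/2}.
\]
A long cycle contains $p$ iterations that each decrease $\hat J$ by at least $\omega\Delta/4$. Hence
\begin{equation}
\label{eq:dec}
r^2-r_+^2\ \ge\ \frac{p\,\omega\Delta}2=\frac{p\,\epsg^2r^2}{32\kappa\alpha}=\frac{p^{3/4}(\epsg r)^{3/2}}{32\kappa}.
\end{equation}
Convexity of $t\mapsto t^4$ gives $r^2-r_+^2\le4r^{3/2}(\sqrt r-\sqrt{r_+})$, and so $\sqrt r-\sqrt{r_+}\ge p^{3/4}\epsg^{3/2}/(128\kappa)$. There are thus at most $128\kappa\sqrt M\,p^{-3/4}\epsg^{-3/2}$ long cycles. We conclude by noting that $16+128\sqrt M\le\kappa$.
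\end{proof}

The final phase converges with order $4/3$, the order found in~\cite{NP} for cubic regularization of gradient-dominated functions.

\begin{lemma}
\label{le:final}
The final phase has at most $1+\log_{4/3}\log_2(2/\epsR)$ iterations.
\end{lemma}

\begin{proof}
Write $r_k=\|R_k\|$, and suppose that $u_k\in\cD_0$ and $r_k\le\underline r$, as is the case when the phase begins. The step $s_k$ minimizes $\|R_k+G_ks\|^2+r_k^{2/3}\|s\|^2$. With $d_k=R_k+G_ks_k$, it follows that
\[
\|d_k\|\le r_k,\qquad\|s_k\|\le r_k^{2/3}\le1/(8M^3),\qquad G_k^\T d_k=-r_k^{2/3}s_k .
\]
By~\eqref{eq:G}, $\|R_{k+1}-d_k\|\le12M^5\|s_k\|^2$. From the decomposition
\[
\nabla\hat J(u_{k+1})=G_k^\T d_k+(G_{k+1}-G_k)^\T d_k+G_{k+1}^\T(R_{k+1}-d_k)
\]
and $r_k\le1$, we obtain $\|\nabla\hat J(u_{k+1})\|\le(1+24M^5+48M^7)r_k^{4/3}\le\kappa r_k^{4/3}$. If $u_{k+1}$ violates~\eqref{eq:stop}, then $r_{k+1}<\kappa r_k^{4/3}/\epsg\le r_k/2$, and the argument applies again at $u_{k+1}$.

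The numbers $\beta_k=(\kappa/\epsg)^3r_k\ge r_k$ thus satisfy $\beta_{k+1}\le\beta_k^{4/3}$, and the first of them is at most $1/8$. After $j$ iterations without termination, we have $\epsR<8^{-(4/3)^j}$, which gives the result.
\end{proof}

Lemmas~\ref{le:cycle}, \ref{le:ncycles} and~\ref{le:final} together prove our main upper bound.

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{as:impl} and~\ref{as:reg} hold, and let $\kappa\ge240M^9$. Algorithm~\ref{alg:main} returns a point satisfying~\eqref{eq:stop} after at most
\begin{equation}
\label{eq:main}
\kappa^3p^{1/4}\epsg^{-3/2}+1+\log_{4/3}\log_2(2/\epsR)
\end{equation}
iterations, where $p=\min\{q,\lceil\epsg^{-2/3}\rceil\}$. In particular, for $q=\infty$ it makes no transposed solve, and the numbers of state solves and of solves of~\eqref{eq:sens} are both
\begin{equation}
\label{eq:53}
\cO\left(\epsg^{-5/3}+\log\log(4/\epsR)\right),
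\end{equation}
with a constant that depends only on $\kappa$.
\end{theorem}

The bound~\eqref{eq:53} counts the same operations as the bound $\cO(\epsg^{-2}\log\epsR^{-1})$ of~\cite{OR}, and it does not involve the dimensions. Informally, for residuals of order one, a rejected step removes about $(\epsg/\Delta)^2$ from the squared multiplier error, while an accepted step adds about $\Delta$ to it. These effects balance at $\Delta\approx\epsg^{2/3}$, and an accepted step then gains $\epsg\Delta\approx\epsg^{5/3}$. The same exponent appears in~\cite{Guilty,Zhou} for a different reason, namely Lipschitz continuity of third derivatives.

Transposed solves occur only if $p=q$, and then once per cycle. Lemma~\ref{le:ncycles} gives $qN_t\le\kappa^2p^{1/4}\epsg^{-3/2}$, which leads to the following statement.

\begin{corollary}
\label{co:cost}
Under the assumptions of Theorem~\ref{th:main}, the cost of Algorithm~\ref{alg:main} satisfies
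\begin{equation}
\label{eq:cost}
N_f+qN_t=\cO\left(\min\big\{\epsg^{-5/3},\,q^{1/4}\epsg^{-3/2}\big\}+\log\log(4/\epsR)\right),
\end{equation}
with a constant that depends only on $\kappa$.
\end{corollary}

\subsection{Evaluation complexity and a parameter-free variant}
\label{subsec:eval}

The solves are not saved at the expense of a larger order of evaluations.

\begin{proposition}
\label{pr:eval}
Under the assumptions of Theorem~\ref{th:main}, Algorithm~\ref{alg:main} makes at most
\[
3\kappa^3\Lambda\,\epsg^{-2}=\cO\left(\epsg^{-2}\log\frac{2}{\max\{\epsg,\epsR\}}\right)
\]
evaluations outside of its visits.
\end{proposition}

\begin{proof}
The final phase makes none. An iteration of a cycle makes at most $\lceil1/\alpha\rceil+1\le5M/\alpha$ of them, because $\alpha\le2M$.

For a long cycle,~\eqref{eq:dec} gives $p/\alpha\le32\kappa\epsg^{-2}(1-r_+^2/r^2)\le64\kappa\epsg^{-2}\ln(r/r_+)$. By Lemma~\ref{le:cycle}, such a cycle makes at most $5M\kappa p/\alpha\le2\kappa^3\epsg^{-2}\ln(r/r_+)$ evaluations. These logarithms sum to at most $\Lambda$, since $r_+>\frac12\max\{\epsR,\underline r\}$.

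In a short cycle, every successful iteration except possibly the last decreases $\hat J$ by at least $\omega\Delta/4$, so $(S-1)/\alpha\le32\kappa\epsg^{-2}$. From $\alpha\ge\sqrt{\epsg r}$ and $\underline r<r\le M$, we get $1/\alpha\le3\kappa^{3/2}\epsg^{-2}$ and $r^2/\alpha^3\le M\epsg^{-2}$. By~\eqref{eq:cyclelen}, the cycle makes at most
\[
\frac{5M}\alpha\left(2(S-1)+3+\frac{2M^4r^2}{\alpha^2}\right)\le5M\big(64\kappa+9\kappa^{3/2}+2M^5\big)\epsg^{-2}\le\kappa^3\epsg^{-2}
\]
evaluations. There are at most $\Lambda$ short cycles.
\end{proof}

The factor $\epsg^{-2}$ is necessary. By~\cite[Theorem 1]{CDHS}, any deterministic method needs $\Omega(\epsg^{-2})$ queries to reach $\|\nabla f\|\le\epsg$ for some smooth $f$ with $1$-Lipschitz gradient and $f(0)-\inf f\le1$, even if a query returns all derivatives. For $c(y,u)=y$, $R(y,u)=2+f(u)-f(0)$ and $u_0=0$, Assumption~\ref{as:reg} holds with an absolute constant, and~\eqref{eq:stop} reads $\|\nabla f(u)\|\le\epsg$. This example also shows that a method which pays a state solve for each query of the reduced problem cannot achieve~\eqref{eq:53}.

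Our bounds involve $\kappa$ but not $M$, so they can be checked during a run.

\begin{corollary}
\label{co:free}
Let Assumptions~\ref{as:impl} and~\ref{as:reg} hold. Run Algorithm~\ref{alg:main} from $u_0$ with $\kappa=1,2,4,\dots$ in turn. Abandon a run if some $w_k$ vanishes, or if the run is about to exceed a bound of Lemma~\ref{le:ncycles}, Theorem~\ref{th:main} or Proposition~\ref{pr:eval}. This procedure returns a point satisfying~\eqref{eq:stop}. It obeys~\eqref{eq:cost} and the order bound of Proposition~\ref{pr:eval}, with constants that depend only on $M$.
\end{corollary}

\begin{proof}
The first run satisfying~\eqref{eq:kappa}, if reached, is not abandoned. Hence there are at most $2+\log_2(240M^9)$ runs, each of which respects the bounds for some $\kappa<480M^9$.
\end{proof}

\section{Worst-case illustration}
\label{sec:lower}

We now show that~\eqref{eq:cost} is optimal. We consider deterministic methods that start from $u_0=0$ and access the problem through the three operations of Section~\ref{subsec:cost}. They may know the dimensions, the tolerances and $M$. A method makes at most $Q$ operations, each involving one point and at most $b$ vectors. The integer $Q\ge1$ is arbitrary, and $b$ may be any function of $Q$ and $n$. Thus Algorithm~\ref{alg:main} is covered, with $b=n$. Some restriction of this kind is needed, since $n_y$ products would reveal the whole matrix $c_y$. The argument combines a resisting oracle~\cite{NY} with chains of hidden directions~\cite{CDHS}.

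\subsection{A discretized transport constraint}

Let $T$ be a multiple of a positive integer $\ell$, and put $\bar\imath=\ell\lceil i/\ell\rceil$ for $1\le i\le T$. The control $u=(v_1,\dots,v_T)$ has blocks $v_i\in\R^{Q+2}$, so $n=T(Q+2)$. Let $V_i\subset\R^n$ consist of the vectors that vanish outside the first $i$ blocks. For hidden unit vectors $\xi_i\in\R^{Q+2}$, we write $x_i=\xi_i^\T v_i$. Let $a$ be the first coordinate vector of $\R^{Q+2}$, let $O_i$ be the Householder reflection exchanging $a$ and $\xi_i$ (the identity if they coincide), and let $O=\mathrm{diag}(O_1,\dots,O_T)$.

For $\eta=(\eta_1,\dots,\eta_{4Q})\in(\R^n)^{4Q}$, with $\eta_0=0$, define
\[
(D\eta)_t=\begin{cases}Q(\eta_t-\eta_{t-1})&t\ne2Q+1,\\ Q(\eta_t-O\eta_{t-1})&t=2Q+1,\end{cases}
\qquad\Pi\eta=\frac1{\sqrt Q}\sum_{t>3Q}\eta_t .
\]
Let $E$ map $v\in\R^n$ to the vector equal to $v/\sqrt Q$ in the cells $t\le Q$ and to zero elsewhere. Thus $D$ transports a source from the first quarter of a grid to the last, applying $O$ halfway. The inverse $D^{-1}$ is block lower triangular. For $t'\le t$, its $(t,t')$ block is $O/Q$ if $t'\le2Q<t$, and $I/Q$ otherwise. Hence
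\[
\|D^{-1}\|\le4,\qquad\|E\|=\|\Pi\|=1,\qquad\Pi D^{-1}E=O .
\]

Let $n_y=4Qn+Q(b+1)$, let $W:(\R^n)^{4Q}\to\R^{n_y}$ be a hidden linear isometry, and let $A=I+W(D-I)W^\T$. Our problems are
\begin{equation}
\label{eq:hard}
c(y,u)=Ay-WE\,\Phi(u,x),\qquad R(y,u)=F(\pi,u,x)\quad\mbox{with}\quad\pi=\Pi W^\T y .
\end{equation}
Here $\Phi$ and $F$ are smooth functions whose formulas do not involve the hidden data. We have $A^{-1}=I+W(D^{-1}-I)W^\T$. Assumption~\ref{as:impl} therefore holds, $\|c_y^{-1}\|\le4$, and $\pi=O\Phi$ at feasible points.

We say that $(\Phi,F)$ is an \emph{$\ell$-chain} if, for every $1\le i\le T$, the following hold at all points where $x_j=0$ for all $j\ge i$:
\begin{enumerate}[(C1)]
\item the partial derivatives of $\Phi$ and $F$ with respect to $x_j$ vanish for $j\ge i$;
\item $\Phi$ and the columns of its Jacobian belong to $V_i$;
\item the rows of the partial Jacobian $F_\pi$ belong to $V_{\bar\imath}$.
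\end{enumerate}

\begin{lemma}
\label{le:resist}
Let $(\Phi,F)$ be an $\ell$-chain. For every deterministic method, there are $\xi_1,\dots,\xi_T$ and $W$ with the following property. If the method stops on~\eqref{eq:hard} after at most $Q$ operations with $N_f+\ell N_t<T$, then its output satisfies $x_T=0$.
\end{lemma}

\begin{proof}
We choose the hidden data while the method runs. We keep a counter $i$, initially $1$. A forward solve replaces $i$ by $i+1$, a transposed solve replaces it by $\bar\imath+1\le i+\ell$, and an evaluation leaves it unchanged. We interrupt the run if it is about to violate either budget, so $i\le T$ throughout. For $0\le\nu\le Q$, let $\cK(\nu,i)$ be the space of all $\eta$ such that
\[
\eta_t\in V_i\ \ (t\le Q+\nu),\qquad\eta_t\in V_{i-1}\ \ (Q+\nu<t\le3Q-\nu),\qquad\eta_t\in V_{\bar\imath}\ \ (t>3Q-\nu).
\]
These spaces increase with $\nu$ and $i$.

After $\nu$ operations, the data fixed so far are $\xi_1,\dots,\xi_{i-1}$ and the restriction of $W$ to $\cK(\nu,i)$, which is chosen arbitrarily for $\nu=0$. When a request arrives, we update $(\nu,i)$ and fix the additional data by two rules, in which the current request counts as submitted.
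\begin{itemize}
\item A new $\xi_j$ is orthogonal to the $j$th block of every control submitted so far.
\item On the orthogonal complement of the old space in the new one, $W$ takes values orthogonal to its previous range and to every vector of $\R^{n_y}$ submitted so far.
\end{itemize}
When the run ends, we count its output as a submitted control and fix all remaining data by the same rules. The dimensions $Q+2$ and $n_y$ leave room for these choices. Since $\xi_T$ is fixed only at the end, the output satisfies $x_T=0$.

It remains to check that each answer, computed for the final problem, depends only on data that are fixed when it is given. Consider a request received in the situation $(\nu,i)$, with $\nu<Q$. By the two rules, its control satisfies $x_j=0$ for $j\ge i$. Moreover, for each of its vectors $f\in\R^{n_y}$, including $y$, the vector $\eta=W^\T f$ lies in $\cK(\nu,i)$ and is already determined. By (C1), the values of $\Phi$ and $F$ and their derivatives with respect to $(\pi,u)$ do not involve $\xi_j$ for $j\ge i$. By (C2) and (C3), the quantities $WE\Phi$, $c_u$ and $R_y^\T=W\Pi^\T F_\pi^\T$ use $W$ only on $\cK(\nu,i)$.

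All other quantities have the form $f+W(B-I)\eta$ with $B\in\{D,D^\T,D^{-1},D^{-\T}\}$, or, for a state solve, $WD^{-1}\eta$ with $\eta=E\Phi\in\cK(\nu,i)$. There are three cases.
\begin{itemize}
\item The matrices $D$ and $D^\T$ couple only adjacent cells, and $\eta_{2Q},\eta_{2Q+1}\in V_{i-1}$. Hence $D\eta$ and $D^\T\eta$ lie in $\cK(\nu+1,i)$ and involve only $O_1,\dots,O_{i-1}$.
\item The matrix $D^{-1}$ is block lower triangular, and $\eta_t\in V_i$ for $t\le3Q-\nu$. Hence $D^{-1}\eta$ lies in $\cK(\nu+1,i+1)$ and involves only $O_1,\dots,O_i$.
\item All cells of $\eta$ lie in $V_{\bar\imath}$. Hence $D^{-\T}\eta$ lies in $\cK(\nu+1,\bar\imath+1)$ and involves only $O_1,\dots,O_{\bar\imath}$.
\end{itemize}
In each case, the required data are those fixed by the update.
\end{proof}

\subsection{A large-residual problem}

In this subsection, $\epsilon=\epsg$, the integer $p$ is as in Algorithm~\ref{alg:main}, and $C$ denotes absolute constants. We take $\ell=p$ and
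\[
\delta=\epsilon^{1/2}p^{-1/4},\qquad\tau=4p\delta,\qquad P=\lceil1/(\epsilon p\delta)\rceil,\qquad T=pP\ge p^{1/4}\epsilon^{-3/2}.
\]
Since $1\le p\le2\epsilon^{-2/3}$, we have
\begin{equation}
\label{eq:scales}
\delta\le1,\qquad\epsilon/\delta\le2,\qquad4\epsilon\le\tau\le8,\qquad T\epsilon\delta\le3 .
\end{equation}

Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\delta_i=\tau$ if $p$ divides $i$, and $\delta_i=2\delta$ otherwise. For $w$ of any dimension, define
\[
\rho(w)=\big(1-\psi(\|w\|/8)\big)w,\qquad h(w)=\int_0^{\|w\|}\psi(t/4)\,dt,
\]
and let
\[
f_i(x_i)=\int_0^{x_i}\psi(t/\delta)\big(1-\psi(t/(2\delta_i))\big)\,dt .
\]
Then $\rho(w)=w$ for $\|w\|\le4$, $\|\rho\|\le8$ and $\|\nabla h\|\le1$. The first two derivatives of $\rho$ and $h$ are bounded by $C$. Moreover $0\le f_i\le2\delta_i$, $0\le f_i'\le1$, $|f_i''|\le C/\delta$, and $f_i'=1$ on $[\delta,\delta_i]$.

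We split the indices into groups $I_j=\{(j-1)p+1,\dots,jp\}$, $1\le j\le P$. With $x_0:=\tau$ and $\theta_j=x_{(j-1)p}/\tau$, we introduce switches, similar to those of~\cite{ACD},
\[
\chi_j=\psi(\theta_j)\big(1-\psi(\sigma_j)\big),\qquad\sigma_j=\sum_{j'>j}\psi(2\theta_{j'}).
\]
At any point, at most one $\chi_j$ has a nonzero value or a nonzero derivative of any order. Indeed, let $j$ be the largest index with $\theta_j>\frac12$. The earlier switches vanish near the point, and the first factor of each later one vanishes with all its derivatives. As a function of $\theta$, the nonnegative function $\sigma_j$ has a bounded diagonal Hessian, so $\|\nabla\sigma_j\|^2\le C\sigma_j$. Since $\chi_j=0$ for $\sigma_j\ge1$, the first and second derivatives of $\chi_j$ with respect to $u$ are bounded by $C/\tau$ and $C/\tau^2$.

Let $L_j(\pi)=\frac{7\epsilon}\delta\sum_{i\in I_j}a^\T\pi_i$, a linear form of norm $7\tau/4$. Our first problem has a scalar residual and is given by
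\begin{equation}
\label{eq:first}
\begin{aligned}
\Phi_i&=\delta^2\,\psi\big(x_{i-1}/(2\delta)\big)\,\rho(v_i/\delta),\qquad1\le i\le T,\\
F&=C_3+\epsilon\sum_{i=1}^T\big[C_1\delta h(v_i/\delta)-C_2f_i(x_i)\big]-\tau^2\sum_{j=1}^P\chi_j\,\rho\big(L_j(\pi)/\tau^2\big).
\end{aligned}
\end{equation}

\begin{lemma}
\label{le:first}
For suitable absolute constants $C_1,C_2,C_3$, the pair~\eqref{eq:first} is a $p$-chain, problem~\eqref{eq:hard} satisfies Assumption~\ref{as:reg} with an absolute constant, and no control with $x_T=0$ satisfies~\eqref{eq:stop}.
\end{lemma}

\begin{proof}
Each $x_i$ enters through functions that vanish near zero, which gives (C1) and (C2). Property (C3) holds because $\chi_j=0$ when $x_{(j-1)p}=0$.

At a feasible point, $a^\T\pi_i=\xi_i^\T\Phi_i$, so $|L_j(\pi)|\le56\epsilon p\delta=14\epsilon\tau\le4\tau^2$. The last $\rho$ in~\eqref{eq:first} then acts as the identity, and
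\begin{align*}
\hat R(u)&=C_3+\epsilon\sum_i\big[C_1\delta h(v_i/\delta)-C_2f_i(x_i)\big]-\epsilon\,\Gamma(u),\\
\Gamma(u)&=7\delta\sum_j\chi_j\sum_{i\in I_j}\psi\big(x_{i-1}/(2\delta)\big)\,\xi_i^\T\rho(v_i/\delta).
\end{align*}
Only one switch contributes and $p\delta/\tau=1/4$, so $\|\nabla_{v_i}\Gamma\|\le C_0$ for an absolute constant $C_0$. We choose
\[
C_1=3(C_0+2),\qquad C_2=C_0+C_1+2,\qquad C_3=36C_2+113 .
\]
By~\eqref{eq:scales}, $\epsilon\sum_if_i\le12T\epsilon\delta\le36$ and $\epsilon|\Gamma|\le112$. Thus $\hat R\ge1$ everywhere, while $\hat R(0)=C_3$.

We now verify Assumption~\ref{as:reg}. The block $\Phi_i$ depends only on $v_{i-1}$ and $v_i$, and its first two derivatives are bounded by $C$. The same is then true of $\Phi$, which bounds $\zeta$ and the Lipschitz constant of $c'$. The first sum in $F$ is separable across blocks. It contributes at most $C\epsilon\sqrt T$ to the gradient and $C\epsilon/\delta$ to the Hessian. The second sum contributes at most $C\tau$ and $C$, respectively. By~\eqref{eq:scales}, the first two derivatives of $R$ are therefore bounded by $C$ everywhere. Since $1\le\hat R\le C_3$ on $\cD_0$, the assumption follows.

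Suppose finally that $u$ satisfies~\eqref{eq:stop} and that $x_T=0$. As $\hat R\ge1$, we have $\|\nabla\hat R(u)\|\le\epsilon$, so each vector
\[
g_i:=\epsilon^{-1}\nabla_{v_i}\hat R=C_1\nabla h(v_i/\delta)-C_2f_i'(x_i)\xi_i-\nabla_{v_i}\Gamma
\]
has norm at most $1$. If $x_i\in[\delta,\delta_i]$, then $\|g_i\|\ge C_2-C_1-C_0=2$. Hence every index is either \emph{off} ($x_i<\delta$) or \emph{on} ($x_i>\delta_i$). We regard index $0$ as on.

Let $j\le P$ be the largest integer such that $(j-1)p$ is on. Then $\chi_j=1$. The index $jp$ is off, by maximality if $j<P$ and because $x_T=0$ if $j=P$. Let $i$ be the first off index in $I_j$, so that $i-1$ is on. Since $x_i<\delta\le\tau/4$, the switches and $\psi(x_i/(2\delta))$ are locally constant in $v_i$. With $w=v_i/\delta$, it follows that $\nabla_{v_i}\Gamma=7\rho'(w)^\T\xi_i$.

Let $d=w-2\xi_i$. From $\xi_i^\T w<1$ we get $-\xi_i^\T d>1$. Since $\nabla h(w)$ vanishes for $\|w\|\le2$, and $w^\T d\ge\|w\|^2/2$ for $\|w\|\ge2$, we also have
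\[
\nabla h(w)^\T d\ge\psi(\|w\|/4)\,\|w\|/2 .
\]
If $\|w\|\le4$, then $\rho'(w)=I$ and $g_i^\T d>7>\|d\|$. If $\|w\|>4$, then $\|d\|\le\frac32\|w\|$ and $g_i^\T d\ge(C_1/3-C_0)\|d\|=2\|d\|$. Both cases contradict $\|g_i\|\le1$.
\end{proof}

\subsection{A zero-residual problem}

Our second problem accounts for the double logarithm. For black-box residuals, a lower bound of this type due to Shi and Wang is reported in~\cite{YG}. Let $\epsg<\frac12$, $\epsR\le3^{-4}$, $\ell=1$ and $T=\lfloor\log_4\log_3(1/\epsR)\rfloor$. With $\varphi(t)=\frac12\sin^2t$ and $x_0:=1$, define
\begin{equation}
\label{eq:second}
\Phi_i=\varphi(x_{i-1})\,a,\qquad F_i=v_i-\varphi(x_{i-1})\,\pi_i,\qquad1\le i\le T .
\end{equation}

\begin{lemma}
\label{le:second}
The pair~\eqref{eq:second} is a $1$-chain, problem~\eqref{eq:hard} satisfies Assumption~\ref{as:reg} with an absolute constant, and no control with $x_T=0$ satisfies~\eqref{eq:stop}.
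\end{lemma}

\begin{proof}
The chain properties follow from $\varphi(0)=\varphi'(0)=0$. Within unit distance of a feasible point, $\|\pi_i\|\le\frac32$ for all $i$. Each block of $\Phi$ and $F$ involves only $v_{i-1}$, $v_i$ and $\pi_i$, so their first two derivatives are bounded there by an absolute constant. Together with $\|\hat R(0)\|\le1$, this gives Assumption~\ref{as:reg}.

The reduced residual is $\hat R(u)=u-\Theta(u)$, where $\Theta_i(u)=\varphi(x_{i-1})^2\xi_i$ and $\|\Theta'\|\le\frac12$. Hence $\|\nabla\hat J\|\ge\frac12\|\hat R\|$ everywhere, and~\eqref{eq:stop} requires $\|\hat R(u)\|\le\epsR$. The residual vanishes at the point $u^*$ with blocks $x_i^*\xi_i$, where $x_0^*=1$ and $x_i^*=\varphi(x_{i-1}^*)^2$. As $\varphi(t)\ge t^2/3$ on $[0,1]$, we have $x_i^*/3\ge(x_{i-1}^*/3)^4$, and so $x_T^*\ge3\cdot3^{-4^T}\ge3\epsR$. If $x_T=0$, then
\[
\|\hat R(u)\|\ge\tfrac12\|u-u^*\|\ge\tfrac12x_T^*>\epsR ,
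\]
so~\eqref{eq:stop} fails.
\end{proof}

In both problems $\ell\le q$, so $N_f+\ell N_t$ is at most the cost. Applying Lemma~\ref{le:resist} to the problem with the larger $T$ gives the announced lower bound.

\begin{theorem}
\label{th:lower}
There is an absolute constant $M_0$ with the following property. Let $\epsg\in(0,\frac12)$, $\epsR\in(0,3^{-4}]$, $q\in\{1,2,\dots\}\cup\{\infty\}$ and $Q\ge1$. For every deterministic method, there is an infinitely differentiable problem satisfying Assumptions~\ref{as:impl} and~\ref{as:reg} with $M=M_0$ on which the method cannot return a point satisfying~\eqref{eq:stop} within $Q$ operations unless
\[
N_f+qN_t\ \ge\ \max\Big\{\min\big\{\epsg^{-5/3},\,q^{1/4}\epsg^{-3/2}\big\},\ \big\lfloor\log_4\log_3(1/\epsR)\big\rfloor\Big\}.
\]
\end{theorem}

For fixed $M\ge M_0$, the bound~\eqref{eq:cost} is thus sharp in $\epsg$, $\epsR$ and $q$ simultaneously. In particular,~\eqref{eq:53} is optimal for the solves used in~\cite{OR}, however large the dimension-independent allowance of evaluations.

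\section{Conclusion}
\label{sec:conc}

We have shown that the number of forward solves needed for implicitly constrained least squares is of order $\epsg^{-5/3}+\log\log\epsR^{-1}$ under Assumption~\ref{as:reg}. The saving over methods based on the reduced problem comes from evaluating the constraint at infeasible points and learning the multiplier from rejected steps. A transposed solver improves the worst-case order in $\epsg$ exactly when its price is of smaller order than $\epsg^{-2/3}$ forward solves.

Several questions remain. We assumed exact solves, and, as in~\cite{OR}, we counted~\eqref{eq:sens} as one solve although it has $n$ right-hand sides. Our lower bound concerns deterministic methods and problems of large dimension. Finally, we have not optimized the constants or tested the method numerically, and a practical version would need to choose $\Delta$ and $\alpha$ adaptively.

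\begin{thebibliography}{99}

\bibitem{ADLT}
N.~M. Alexandrov, J.~E. Dennis, R.~M. Lewis, and V.~Torczon.
A trust-region framework for managing the use of approximation models in optimization.
{\em Struct. Optim.}, 15:16--23, 1998.

\bibitem{ACD}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth.
Lower bounds for non-convex stochastic optimization.
arXiv:1912.02365, 2019.

\bibitem{BR}
R.~Becker and R.~Rannacher.
An optimal control approach to a posteriori error estimation in finite element methods.
{\em Acta Numer.}, 10:1--102, 2001.

\bibitem{Guilty}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions.
In {\em International Conference on Machine Learning}, 2017.

\bibitem{CDHS}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
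{\em Math. Program.}, 184:71--120, 2020.

\bibitem{CGT}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization.
{\em SIAM J. Optim.}, 23:1553--1574, 2013.

\bibitem{DCJ}
N.~Doikov, E.~M. Chayti, and M.~Jaggi.
Second-order optimization with lazy Hessians.
In {\em International Conference on Machine Learning}, 2023.

\bibitem{GRS}
N.~I.~M. Gould, T.~Rees, and J.~A. Scott.
Convergence and evaluation-complexity analysis of a regularized tensor-Newton method for solving nonlinear least-squares problems.
{\em Comput. Optim. Appl.}, 73:1--35, 2019.

\bibitem{HPUU}
M.~Hinze, R.~Pinnau, M.~Ulbrich, and S.~Ulbrich.
{\em Optimization with PDE Constraints}.
Springer, 2009.

\bibitem{JJM}
R.~Jiang, Q.~Jin, and A.~Mokhtari.
Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence.
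In {\em Conference on Learning Theory}, 2023.

\bibitem{Keil}
T.~Keil, L.~Mechelli, M.~Ohlberger, F.~Schindler, and S.~Volkwein.
A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained optimization.
arXiv:2006.09297, 2020.

\bibitem{MOT}
N.~Marumo, T.~Okuno, and A.~Takeda.
Accelerated-gradient-based generalized Levenberg--Marquardt method with oracle complexity bound and local quadratic convergence.
arXiv:2204.12016, 2022.

\bibitem{MS}
T.~S. Motzkin and I.~J. Schoenberg.
The relaxation method for linear inequalities.
{\em Canad. J. Math.}, 6:393--404, 1954.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin.
{\em Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{N07}
Yu.~Nesterov.
Modified Gauss--Newton scheme with worst case guarantees for global performance.
{\em Optim. Methods Softw.}, 22:469--483, 2007.

\bibitem{NP}
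Yu.~Nesterov and B.~T. Polyak.
Cubic regularization of Newton method and its global performance.
{\em Math. Program.}, 108:177--205, 2006.

\bibitem{OR}
A.~Onwunta and C.~W. Royer.
Complexity analysis of regularization methods for implicitly constrained least squares.
arXiv:2309.07086, 2023.

\bibitem{PG}
N.~A. Pierce and M.~B. Giles.
Adjoint recovery of superconvergent functionals from PDE approximations.
{\em SIAM Rev.}, 42:247--264, 2000.

\bibitem{YG}
N.~Yudin and A.~Gasnikov.
Optimal Gauss--Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems.
arXiv:2612.00355, 2026.

\bibitem{Zhou}
D.~Zhou.
Sharp first-order lower bounds for higher-order smooth nonconvex optimization.
arXiv:2606.05438, 2026.

\bibitem{Zink}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In {\em International Conference on Machine Learning}, 2003.

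\end{thebibliography}

\end{document}
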